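\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\title{Adaptive posterior contraction rates on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet process mixtures of matrix Langevin kernels give a generative model for densities on the Stiefel manifold $V_{p,d}$ of orthonormal $p$-frames in $\R^d$. They are known to be Hellinger consistent when all components share their concentration parameters and the prior on these has very light tails. We determine how fast the posterior converges. Suppose the true density is positive and has smoothness $\beta_i$ in the $i$th column of the frame, and let $D=\sum_i (d-i)/\beta_{(i)}$, with the exponents in increasing order. We show that the minimax rate is $n^{-1/(2+D)}$, and that both location and location-scale mixtures contract at rate $(\log n/n)^{1/(2+D)}$, with no knowledge of the exponents or of their order. For location mixtures with $p<d$ this rate is exact, including the logarithm. No upper bound on the tails of the prior is needed, either for the rates or for consistency. The main tool is an approximate inverse of the matrix Langevin operator that allows the concentration parameters to grow at different speeds.
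\end{abstract}

\section{Introduction}

Orthonormal frames arise as orientations of orbits, as rotations, and as sets of principal directions. The standard parametric model for them is the matrix Langevin distribution \citep{km77,chikuse}. \citet{lrd} proposed mixing this distribution with a Dirichlet process. Building on \citet{bd12}, they proved weak consistency at continuous densities. Their main theorem gives Hellinger consistency for location mixtures, provided the prior probability of concentrations larger than $n^a$ is exponentially small in $n$ for some $a<1/(dp(p+2))$. This condition excludes fixed Gamma and exponential priors. The theorem does not cover location-scale mixtures, and it gives no rate.

Rates are better understood in other settings. On $\R^d$, Gaussian location mixtures adapt to isotropic and anisotropic H\"older smoothness up to logarithmic factors \citep{krv,stg}. For Gaussian location-scale mixtures, \citet{cdb} obtain a polynomially slower rate. \citet{brr} treat modified Gaussian mixtures for densities near a submanifold, and \citet{ckp} treat heat kernel Gaussian process priors on compact manifolds. For directional mixtures, \citet{bg} obtain the rate $(\log n/n)^{\beta/(2\beta+2)}$ for $\beta\le2$ on the circle, using a trigonometric kernel. \citet{nk} show that von Mises--Fisher mixtures are dense among continuous densities on spheres. Recently \citet{bw} removed the tail condition on the bandwidth from the consistency theory of univariate Gaussian location mixtures with conjugate components. We know of no contraction rate over smoothness classes for matrix Langevin mixtures.

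We obtain such rates for densities whose smoothness differs from column to column. Two features of the Stiefel manifold enter. The orthogonality constraints make the columns share their degrees of freedom, and each shared direction counts towards the rougher column. This gives an effective dimension that depends on the ranking of the exponents. In addition, rotations in different planes do not commute, so the Fourier and Taylor corrections used on $\R^d$ do not carry over directly. We show that the commutators are uniformly small on the scale of the kernel, however unequal the concentration parameters are. The resulting approximation theorem loses no logarithmic factor, and this lets us match the upper bound on the rate with a lower bound.

Section \ref{sec:geom} describes the geometry and the smoothness classes. Section \ref{sec:model} gives the model and the theorems, and Section \ref{sec:inf} specializes them to orbit data. The proofs are collected in the appendix.

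\section{Geometry and smoothness on the Stiefel manifold}\label{sec:geom}

Let $d\ge2$ and $1\le p\le d$. Write $V=V_{p,d}=\{X\in\R^{d\times p}:X^TX=I_p\}$, and let $\lambda$ be its invariant probability measure. The columns of $X$ and $G$ are denoted by $x_i$ and $\gamma_i$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on $V$, and $\|\cdot\|_1$ for the norm of $L^1(\lambda)$.

Let $J=\{(i,j):1\le i\le p,\ i<j\le d\}$, so that $m=|J|$ is the dimension of $V$. Put $E_{ij}=e_ie_j^T-e_je_i^T$, and let $I_*$ consist of the first $p$ columns of $I_d$. On the span of $\{E_a:a\in J\}$, the map $A\mapsto e^AI_*$ is a chart around $I_*$ in which $\lambda$ has a smooth positive density. For skew $A$ with $\|A\|_{\rm op}\le1$, the spectral theorem and the bounds $s^2(1-s^2/12)\le2-2\cos s\le s^2$ give
\begin{equation}\label{eq:chart}
(1-\|A\|_{\rm op}^2/12)\,|Ae_i|^2\le|(e^A-I)e_i|^2\le|Ae_i|^2 .
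\end{equation}

Vectors in $[0,\infty)^p$ are extended by zeros to the indices $j>p$. For such a vector $t$, define
\[
\rho_t(X,G)=\max_{i\le p}t_i|x_i-\gamma_i|,\qquad N(t)=\prod_{(i,j)\in J}(1+t_i+t_j).
\]
For $\ell\in[0,\infty)^p$, let $\cP_\ell$ be the space of restrictions to $V$ of polynomials that have degree at most $\ell_i$ in $x_i$ for every $i$.

Fix $B\ge2$ and $\beta\in(0,\infty]^p$ with at least one finite entry. The class $\cH(\beta,B)$ consists of the densities $f\ge1/B$ on $V$ that extend to a continuous function $F$ on $\R^{d\times p}$ with $|F|\le B$ and the following two properties.
\begin{itemize}
\item If $\beta_i<\infty$, every difference of $F$ of order $\lfloor\beta_i\rfloor+1$ with step $\tau$, taken in a single entry of $x_i$, is at most $B|\tau|^{\beta_i}$ in absolute value.
\item If $\beta_i=\infty$, then $F$ does not depend on $x_i$.
\end{itemize}
This is the H\"older--Zygmund condition, imposed column by column. With $\beta_{(1)}\le\dots\le\beta_{(p)}$ the ordered exponents and $\beta_j=\infty$ for $j>p$, put
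\begin{equation}\label{eq:D}
D=\sum_{(i,j)\in J}\frac1{\min(\beta_i,\beta_j)}=\sum_{i=1}^p\frac{d-i}{\beta_{(i)}},
\qquad
\eps_n=\Big(\frac{\log n}{n}\Big)^{1/(2+D)} .
\end{equation}
When all the exponents equal $\beta_1$, we have $1/(2+D)=\beta_1/(2\beta_1+m)$.

\section{The mixture model and its posterior}\label{sec:model}

For $G\in V$ and $\kappa\in[0,\infty)^p$, the matrix Langevin kernel is the density
\[
g(X,G,\kappa)=Z(\kappa)^{-1}\exp\Big(\sum_{i=1}^p\kappa_i\gamma_i^Tx_i\Big)
\]
with respect to $\lambda$. Let $\alpha>0$, and let $P_0$ and $\pi$ be probability measures on $V$ and $[0,\infty)^p$. We study the two priors of \citet{lrd}. The location-scale mixture is
\begin{equation}\label{eq:LS}
f(X)=\int g(X,G,\kappa)P(\dif G\,\dif\kappa),\qquad P\sim DP(\alpha P_0\times\pi),
\end{equation}
and the location mixture is
\begin{equation}\label{eq:L}
f(X)=\int g(X,G,\kappa)P(\dif G),\qquad P\sim DP(\alpha P_0),\quad\kappa\sim\pi\ \text{independently}.
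\end{equation}
Neither prior depends on $n$. Let $\Pi$ denote the prior, and $\Pi_n$ the posterior given an i.i.d.\ sample $X_1,\dots,X_n$ from a density $f_0$. We write $F_0$ for the law of one observation and $E_0$ for expectation under $f_0$. The Hellinger distance is given by $d_H^2(f,f_0)=1-\int\sqrt{ff_0}\,\dif\lambda$.

\subsection{Posterior consistency}

We first characterize the priors on $\kappa$ that give strong consistency.

\begin{theorem}\label{th:cons}
Consider either \eqref{eq:LS} or \eqref{eq:L}, with $P_0$ of full support. If
\begin{equation}\label{eq:supp}
\pi(\min\nolimits_i\kappa_i>t)>0\quad\text{for every }t>0,
\end{equation}
then $\Pi_n(d_H(f,f_0)>r)\to0$ almost surely, for every $r>0$ and every density $f_0$ with $\int f_0\log f_0\,\dif\lambda<\infty$. If \eqref{eq:supp} fails, the posterior is inconsistent at some continuous density.
\end{theorem}

This strengthens both consistency theorems of \citet{lrd}. The tail condition is gone, location-scale mixtures are covered, and $f_0$ may be discontinuous or unbounded.

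\subsection{Posterior contraction rates}

For rates we need a quantitative version of the support condition. We assume that there are $b_0,b>0$ such that $P_0\ge b_0\lambda$ and, for all $\kappa\in[0,\infty)^p$ and $0<\delta\le1$,
\begin{equation}\label{eq:prior}
\pi(\kappa':|\kappa'-\kappa|_\infty\le\delta)\ge b_0\Big(\frac{\delta}{1+|\kappa|_\infty}\Big)^b\times
\begin{cases}1&\text{in model \eqref{eq:LS}},\\ \exp(-b|\kappa|_\infty^{(d-1)/2})&\text{in model \eqref{eq:L}}.\end{cases}
\end{equation}
The following is our main result.

\begin{theorem}\label{th:rate}
Consider either model under these assumptions. For every $\beta$ and $B$ there is an $M<\infty$ such that, for all large $n$,
\[
\sup_{f_0\in\cH(\beta,B)}E_0\,\Pi_n\big(d_H(f,f_0)>M\eps_n\big)\le3e^{-n\eps_n^2}.
\]
In particular, the posterior contracts at rate $\eps_n$ almost surely.
\end{theorem}

\begin{remark}\label{rem:prior}
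Condition \eqref{eq:prior} is only a lower bound. Independent half-Cauchy priors on the $\kappa_i$ satisfy it in both models. Independent Gamma priors satisfy it in model \eqref{eq:L} when $d\ge3$. If all the $\beta_i$ are finite, the proof uses \eqref{eq:prior} only for large $\min_i\kappa_i$, so these priors may also be truncated from below.
\end{remark}

The next theorem shows that no procedure improves the power of $n$. It also shows that, for location mixtures, the logarithm is a property of the posterior and cannot be removed by a better proof.

\begin{theorem}\label{th:lower}
{\rm(a)} There is a $c>0$ such that, for all large $n$,
\[
\inf_{\hat f}\sup_{f_0\in\cH(\beta,B)}E_0\,d_H^2(\hat f,f_0)\ge c\,n^{-2/(2+D)},
\]
where the infimum is over all density estimators.

{\rm(b)} Consider model \eqref{eq:L} under the assumptions of Theorem \ref{th:rate}, with $p<d$ and all $\beta_i$ finite. There are a fixed $f_0\in\cH(\beta,B)$ and a $c>0$ such that, for all large $n$,
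\[
E_0\,\Pi_n\big(d_H(f,f_0)\le c\,\eps_n\big)\le2e^{-n\eps_n^2}.
\]
\end{theorem}

The adaptation to anisotropy relies on each column having its own concentration parameter.

\begin{corollary}\label{cor:iso}
In the setting of Theorem \ref{th:lower}(b), suppose instead that $\pi$ is carried by $\{\kappa_1=\dots=\kappa_p\}$ and satisfies \eqref{eq:prior} for $\kappa$ in this set. Then at some $f_0\in\cH(\beta,B)$ the exact contraction rate is $(\log n/n)^{\beta_{(1)}/(2\beta_{(1)}+m)}$.
\end{corollary}

\begin{remark}
The rate theorems require $f_0$ to be bounded away from zero. We do not decide whether the logarithm is necessary for model \eqref{eq:LS}, or when $p=d$.
\end{remark}

\section{Consequences for inference}\label{sec:inf}

Since $d_H^2$ is convex, Theorem \ref{th:rate} also gives the Hellinger risk bound $O(\eps_n)$ for the posterior predictive density, uniformly over $\cH(\beta,B)$.

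The orientation of an elliptical orbit, as in the near-Earth objects data of \citet{lrd}, is a point of $V_{2,3}$. Here $D=2/\beta_{(1)}+1/\beta_{(2)}$. Suppose that the density has smoothness $1$ in one axis of the orbit and $4$ in the other. The posterior then contracts at rate $(\log n/n)^{4/17}$, whichever axis is the rough one. A location mixture with a single concentration parameter achieves only $(\log n/n)^{1/5}$ in the worst case. If the density depends on the rough axis alone, the rate becomes $(\log n/n)^{1/4}$, as for data on the sphere $S^2$.

The analysis of these data in \citet{lrd} uses exponential priors on the $\kappa_i$, restricted to $[5,\infty)$. Their strong consistency theorem does not apply to this choice. Theorem \ref{th:cons} applies to it in both models. By Remark \ref{rem:prior}, Theorem \ref{th:rate} applies to it in the location model for finite exponents.

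\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the meaning of ``large $n$'', depend only on $d$, $p$, the prior, and the fixed parameters of the statement at hand. We write $\asymp$ for equality up to such constants. We will often use that
\[
n\eps_n^2=\eps_n^{-D}\log n,\qquad \eps_n^{-D}\le n,\qquad \eps_n^2\ge1/n .
\]

\subsection{Volumes, polynomials and the kernel}

We regard a function $h$ on $V$ as the function $Q\mapsto h(QI_*)$ on $O(d)$. For a function $h$ on $O(d)$, put $\partial_{ij}h(Q)=\frac{\dif}{\dif\tau}h(Qe^{\tau E_{ij}})|_{\tau=0}$. Suppose $h$ is a polynomial of degrees at most $k_i$ and $k_j$ in columns $i$ and $j$ of $Q$. Then $\tau\mapsto h(Qe^{\tau E_{ij}})$ is a trigonometric polynomial of degree at most $k_i+k_j$. Bernstein's inequality therefore gives, for the supremum norm on $O(d)$,
\begin{equation}\label{eq:bern}
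\|\partial_{ij}h\|\le(k_i+k_j)\|h\| .
\end{equation}

\begin{lemma}\label{lem:geom}
{\rm(a)} Uniformly in $t$ and $G$, $\lambda(\rho_t(\cdot,G)\le1)\asymp1/N(t)$.

{\rm(b)} $\dim\cP_\ell\le CN(\ell)$.

{\rm(c)} Let $F$ be continuous on $\R^{d\times p}$. Suppose that its differences of order $r_i$ with step $\tau$, in each entry of $x_i$, are bounded by $B_i|\tau|^{\beta_i}$. If all $\ell_i$ are large, some $h\in\cP_\ell$ satisfies $\|F-h\|\le C\sum_iB_i\ell_i^{-\beta_i}$, where $C$ does not depend on the $B_i$.
\end{lemma}

\begin{proof}
(a) We may take $G=I_*$ and $t_1\ge\dots\ge t_p$, so that $N(t)\asymp\prod_i(1+t_i)^{d-i}$. Under $\lambda$, given the first $i-1$ columns, $x_i$ is uniform on a unit sphere of dimension $d-i$. It therefore lies within distance $s$ of a given point with probability at most $C\min(1,s)^{d-i}$. This proves the upper bound. For the lower bound, \eqref{eq:chart} shows that the ball contains the image under the chart of the box $|A_{ij}|\le c/(1+t_i+t_j)$, $(i,j)\in J$.

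(b) Put $t_i=C_0(1+\ell_i)$ for $i\le p$, with $C_0$ large. Suppose $\rho_t(X,G)\le1$ and $G=QI_*$. Then $X=Qe^AI_*$ with $A$ in the chart, and \eqref{eq:chart} gives $|A_{ij}|\le2/\max(t_i,t_j)$. By \eqref{eq:bern}, every $h\in\cP_\ell$ satisfies
\[
|h(X)-h(G)|\le\sum_{(i,j)\in J}|A_{ij}|(\ell_i+\ell_j)\|h\|\le\frac{4m}{C_0}\|h\|\le\frac12\|h\| .
\]
So an element of $\cP_\ell$ that vanishes on a maximal set of points at mutual $\rho_t$-distance greater than $1$ is zero. By (a), such a set has at most $CN(2t)\le CN(\ell)$ points.

(c) The de la Vall\'ee Poussin mean of order $k$ of the Chebyshev expansion is a linear operator on $C[-1,1]$ of norm at most $3$. It fixes polynomials of degree $k$, and its values have degree less than $2k$. By Jackson's theorem \citep[Chapter 7]{dl}, its error is at most $C\omega_r(1/k)$ for $k\ge r$, where $\omega_r$ is the modulus of smoothness of order $r$. Apply this operator in each of the $dp$ entries, with $k=\lfloor\ell_i/(2d)\rfloor$ in column $i$, and telescope the error.
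\end{proof}

Since $N(t)\le r^mN(t/r)$ for $r\ge1$, part (a) also gives
\begin{equation}\label{eq:ball}
\lambda(\rho_t(\cdot,G)\le r)\le Cr^m/N(t),\qquad r\ge1 .
\end{equation}
Put $S_\kappa(X,G)=\sum_i\kappa_i|x_i-\gamma_i|^2$. Then $g=e^{-S_\kappa/2}/\tilde Z(\kappa)$ with $\tilde Z(\kappa)=\int e^{-S_\kappa/2}\dif\lambda$. The kernel is symmetric in $X$ and $G$. Hence the operator
\[
K_\kappa u(X)=\int g(X,G,\kappa)u(G)\lambda(\dif G)
\]
is self-adjoint and preserves constants and integrals.

\begin{lemma}\label{lem:kernel}
The following hold uniformly in $\kappa$.

{\rm(a)} $g\le CN(\sqrt\kappa)$, and $\int e^{S_\kappa(X,G)/4}g(X,G,\kappa)\lambda(\dif X)\le C$.

{\rm(b)} $|\log g(X,G,\kappa)-\log g(X,G',\kappa')|\le2\sum_i|\kappa_i-\kappa_i'|+\sum_i\kappa_i|\gamma_i-\gamma_i'|$.

{\rm(c)} Let $y\ge1$ and $\ell_i'=2\sqrt{y(\kappa_i+y)}$. There is a function $\tilde g(X,G)$, belonging to $\cP_{\ell'}$ in each argument, with $|g-\tilde g|\le CN(\sqrt\kappa)e^{-y}$.
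\end{lemma}

\begin{proof}
(a) We have $\rho_{\sqrt\kappa}^2\le S_\kappa\le p\rho_{\sqrt\kappa}^2$. Lemma \ref{lem:geom}(a) and \eqref{eq:ball} give
\[
\frac{c}{N(\sqrt\kappa)}\le\tilde Z(\kappa)\le\sum_{r\ge1}e^{-(r-1)^2/2}\frac{Cr^m}{N(\sqrt\kappa)}\le\frac{C}{N(\sqrt\kappa)} .
\]
The integral in the statement equals $\tilde Z(\kappa/2)/\tilde Z(\kappa)$.

(b) This follows from $|\gamma_i^Tx_i|\le1$, which also implies $|\partial\log Z/\partial\kappa_i|\le1$.

(c) We use the random walk truncation of Chebyshev expansions, as in \citet{sv}. Let $\zeta$ be the difference of two independent Poisson variables of mean $\kappa_i/2$, and let $T_k$ be the Chebyshev polynomials. The characteristic function of $\zeta$ gives $e^{\kappa_i(x-1)}=E\,T_{|\zeta|}(x)$ on $[-1,1]$. Keeping only $|\zeta|\le\ell_i'$ yields a polynomial of degree at most $\ell_i'$ that is bounded by $1$. With $s=\sqrt{y/(\kappa_i+y)}\le1$, its error is at most
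\[
P(|\zeta|>\ell_i')\le2e^{-s\ell_i'+\kappa_i(\cosh s-1)}\le2e^{-s\ell_i'+\kappa_is^2}\le2e^{-y}.
\]
Evaluate these polynomials at $\gamma_i^Tx_i$, multiply them, and divide by $\tilde Z(\kappa)$.
\end{proof}

\subsection{Inverting the kernel}

Correcting a mixing density by iteration is an idea of \citet{rousseau} and \citet{krv}. The Gaussian limit of a concentrated matrix Langevin law is classical \citep{chikuse}. The next lemma inverts the kernel up to degree of order $\sqrt{\kappa_i\log n}$ in column $i$. Up to a constant, this is also the degree at which Lemma \ref{lem:kernel}(c) truncates the kernel, and this agreement is what yields the exact rate.

\begin{lemma}\label{lem:inv}
For all $\theta,\eta>0$ there is a $c_0>0$ such that the following holds for large $n$. Let $\min_{i\le p}\kappa_i\ge n^\theta$ and $\ell_i=c_0\sqrt{\kappa_i\log n}$. For every $h\in\cP_\ell$ there is a continuous function $u$ on $V$ with
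\[
\|K_\kappa u-h\|\le n^{-2}\|h\|,\qquad\|u-h\|\le n^\eta\|h-K_\kappa h\|+n^{-2}\|h\| .
\]
\end{lemma}

\begin{proof}
Put $R=4c_0\sqrt{\log n}$ and $\Theta=e^{mR^2/2}=n^{8mc_0^2}$. Choose $c_0$ so small that $\Theta^2\le n^{\min(\theta/4,\eta)}$. Let $k=\lceil\log^2n\rceil$ and $s_0=\min_{i\le p}\ell_i$. For large $n$ we have $R\ge1$ and $4k^2\le s_0$.

\emph{Step 1: the normalized derivatives almost commute.}
Let $\cQ_s$ be the space of polynomials on $O(d)$ of degree at most $\ell_i+s$ in column $i$, for $1\le i\le d$. Each $\partial_{ij}$ maps $\cQ_s$ into $\cQ_{s+1}$. For $a=(i,j)\in J$, put $\kappa_a=\kappa_i+\kappa_j$ and $Y_a=\kappa_a^{-1/2}\partial_a$.

Let $s\le s_0$ and $v\in\cQ_s$. Each of $\ell_i$, $\ell_j$ and $s$ is at most $c_0\sqrt{\kappa_a\log n}$, so \eqref{eq:bern} gives $\|Y_av\|\le R\|v\|$. The commutator $[\partial_a,\partial_{a'}]$ vanishes unless $a$ and $a'$ share exactly one index. In that case it equals $\pm\partial_{ii'}$, where $i\in a$ and $i'\in a'$ are the other two indices. By \eqref{eq:bern} again,
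\[
\|[Y_a,Y_{a'}]v\|\le\frac{R\max(\kappa_a,\kappa_{a'})^{1/2}}{(\kappa_a\kappa_{a'})^{1/2}}\|v\|\le R^2n^{-\theta/2}\|v\| .
\]

Consider a formal noncommutative polynomial $\Phi=\sum_wc_wY_w$, where $Y_w$ is a word of length $|w|$ in the $Y_a$. Put $|\Phi|_R=\sum_w|c_w|R^{|w|}$. Let $\widehat\Phi$ be the ordinary polynomial obtained by replacing the $Y_a$ with commuting variables $\xi_a$. Define $|\cdot|_R$ in the same way for power series in $\xi$. Both norms are submultiplicative, and $\Phi\mapsto\widehat\Phi$ is multiplicative.

A word of length at most $r$ can be put into a fixed standard order by at most $r^2$ adjacent transpositions, each of which produces one commutator. Therefore, if $\Phi$ has degree at most $r$, $v\in\cQ_s$ and $s+r\le s_0$, then
\begin{equation}\label{eq:symbol}
\|\Phi v\|\le|\Phi|_R\|v\|,\qquad
\|\Phi v\|\le\big(|\widehat\Phi|_R+r^2n^{-\theta/2}|\Phi|_R\big)\|v\| .
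\end{equation}

\emph{Step 2: the kernel as a differential operator.}
For $z\in\R^J$ put $A(z)=\sum_a\kappa_a^{-1/2}z_aE_a$. Then
\[
\sum_{i\le p}\kappa_i|A(z)e_i|^2=|z|^2 .
\]
On the ball $\mathbb B=\{|z|\le\log n\}$ we have $\|A(z)\|_{\rm op}\le Cn^{-\theta/2}\log n$.

Let $G$ have density $g(I_*,\cdot,\kappa)$. By invariance, $K_\kappa v(QI_*)=E\,v(QG)$. If $S_\kappa(I_*,G)<\frac12\log^2n$, then $|G-I_*|=o(1)$, and \eqref{eq:chart} shows that $G=e^{A(z)}I_*$ for some $z\in\mathbb B$. By Lemma \ref{lem:kernel}(a), $G$ is of this form except with probability $Ce^{-(\log n)^2/8}$.

Let $\nu$ be the conditional law of $z$ given that $G$ is of this form. On $\mathbb B$, \eqref{eq:chart} gives $S_\kappa=|z|^2+O(n^{-\theta}\log^4n)$. The density of $\lambda$ in the chart is constant there up to a factor $1+O(n^{-\theta/2}\log n)$. Hence, with $\varphi$ the standard normal density on $\R^J$,
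\begin{equation}\label{eq:nu}
\nu(\dif z)=\big(1+O(n^{-\theta/3})\big)\,1_{\mathbb B}(z)\varphi(z)\,\dif z .
\end{equation}
Define
\[
\Phi=\sum_{r<k}\frac1{r!}\int(z\cdot Y)^r\nu(\dif z),\qquad
\Psi=\sum_{r<k}\frac1{r!}\Big(-\frac12\sum_{a\in J}Y_a^2\Big)^r .
\]
The $r$th derivative of $\tau\mapsto v(Qe^{\tau A(z)})$ is $((z\cdot Y)^rv)(Qe^{\tau A(z)})$. On $\mathbb B$ we have $R|z|_1=O(\log^{3/2}n)=o(k)$, so $\sum_{r\ge k}(R|z|_1)^r/r!\le e^{-k}$. Taylor's theorem now gives
\begin{equation}\label{eq:KPhi}
\|K_\kappa v-\Phi v\|\le Ce^{-(\log n)^2/8}\|v\|
\end{equation}
for every $v\in\cQ_s$ that is a function on $V$, provided $s+k\le s_0$.

Both $\Phi$ and $\Psi$ map functions on $V$ to functions on $V$. To see this, note that functions on $V$ are the functions on $O(d)$ that are right invariant under the matrices $\mathrm{diag}(I_p,O)$, $O\in O(d-p)$. Conjugating $A(z)$ by such a matrix acts orthogonally on $z$, because $\kappa_{(i,j)}=\kappa_i$ for all $j>p$. The conjugation preserves $\nu$, because left multiplication by the matrix fixes $I_*$ and preserves the law of $G$. Thus $\Phi$ and $\sum_aY_a^2=\int(z\cdot Y)^2\varphi(z)\dif z$ commute with these right translations.

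\emph{Step 3: an approximate inverse.}
We have $|\Psi|_R\le\Theta$ and $|\Phi|_R\le\int e^{R|z|_1}\nu(\dif z)\le C\Theta$. As power series in $\xi$, $e^{|\xi|^2/2}=\int e^{z\cdot\xi}\varphi(z)\dif z$ and $|e^{z\cdot\xi}|_R=e^{R|z|_1}$. So \eqref{eq:nu} yields
\[
|\widehat\Phi-e^{|\xi|^2/2}|_R\le Cn^{-\theta/3}\Theta+\int_{\mathbb B^c}e^{R|z|_1}\varphi(z)\dif z+e^{-k}\le Cn^{-\theta/3}\Theta .
\]
Also $|e^{|\xi|^2/2}|_R=\Theta$, and $|\widehat\Psi-e^{-|\xi|^2/2}|_R\le e^{-k}$ because $R^2=o(k)$.

It follows that $\Xi=I-\Phi\Psi$ satisfies $|\widehat\Xi|_R\le Cn^{-\theta/3}\Theta^2$ and $|\Xi|_R\le C\Theta^2$. Its degree is less than $3k$. By \eqref{eq:symbol} and the choice of $c_0$, for large $n$,
\[
\|\Xi v\|\le\tfrac12\|v\|\qquad\text{whenever }v\in\cQ_s\text{ and }s+3k\le s_0 .
\]
Now set
\[
u=h+\Psi\sum_{r<k}\Xi^r(h-\Phi h).
\]
This is a function on $V$ and lies in $\cQ_{3k^2}$, so all the estimates above apply. We obtain
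\[
\|u-h\|\le2\Theta\|h-\Phi h\|,\qquad\Phi u-h=-\Xi^k(h-\Phi h).
\]
By \eqref{eq:KPhi}, $\|h-\Phi h\|\le\|h-K_\kappa h\|+Ce^{-(\log n)^2/8}\|h\|\le3\|h\|$. Since $2\Theta\le n^\eta$, the second assertion follows. For the first, \eqref{eq:KPhi} gives
\[
\|K_\kappa u-h\|\le Ce^{-(\log n)^2/8}(1+6\Theta)\|h\|+3\cdot2^{-k}\|h\|\le n^{-2}\|h\| .\qedhere
\]
\end{proof}

When all the $\beta_i$ are finite, we fix from now on
\[
\theta=\frac1{(2+D)\max_i\beta_i},\qquad\sigma=\min(\beta_{(1)},\tfrac12),\qquad\eta=\min\Big(\frac{\theta\sigma}4,\frac1{4+2D}\Big),
\]
and take the corresponding $c_0$. By Marchaud's inequality \citep[Chapter 2]{dl}, every $f_0\in\cH(\beta,B)$ satisfies $|f_0(X)-f_0(G)|\le C|X-G|^\sigma$. Together with Lemma \ref{lem:kernel}(a), this gives
\begin{equation}\label{eq:bias}
\|f_0-K_\kappa f_0\|\le Cn^{-\theta\sigma/2}=o(n^{-\eta})\qquad\text{if }\min\nolimits_i\kappa_i\ge n^\theta .
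\end{equation}
Note also that $\eps_n=o(n^{-\eta})$.

\begin{lemma}\label{lem:approx}
For $f_0\in\cH(\beta,B)$ and large $n$, there is a mixture density $f^*=\sum_{j\le L}w_jg(\cdot,G_j,\kappa)$ with $w_j>0$ such that
\[
\|f^*-f_0\|\le C\eps_n,\qquad L\le C\eps_n^{-D},\qquad N(\sqrt\kappa)\le C\eps_n^{-D}.
\]
\end{lemma}

\begin{proof}
Suppose first that all the $\beta_i$ are finite. Put $\ell_i=\eps_n^{-1/\beta_i}$ and $\kappa_i=\ell_i^2/(c_0^2\log n)$. For large $n$ we have $n^\theta\le\kappa_i\le\ell_i^2$, and $N(\ell)\asymp\eps_n^{-D}$ by \eqref{eq:D}.

Lemma \ref{lem:geom}(c) gives $h\in\cP_\ell$ with $\|h-f_0\|\le C\eps_n$. By \eqref{eq:bias}, $\|h-K_\kappa h\|=o(n^{-\eta})$. The function $u$ of Lemma \ref{lem:inv} therefore satisfies $\|u-f_0\|=o(1)$ and $\|K_\kappa u-f_0\|\le C\eps_n$. In particular $u>0$ and $\int u\,\dif\lambda=\int K_\kappa u\,\dif\lambda=1+O(\eps_n)$. After normalization, $u$ is a density with $\|K_\kappa u-f_0\|\le C\eps_n$.

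We discretize $u$ by matching moments, following \citet{gv01}. Apply Lemma \ref{lem:kernel}(c) with $y=2\log n$. Then $\ell_i'\le C\ell_i$ and $|g-\tilde g|\le C/n$. By Carath\'eodory's theorem, some probability measure with at most $\dim\cP_{\ell'}+1\le C\eps_n^{-D}$ atoms has the same integrals as $u\,\dif\lambda$ on $\cP_{\ell'}$. The corresponding mixture is uniformly within $C/n$ of $K_\kappa u$.

If only $q<p$ of the exponents are finite, then $f_0$ is a density on $V_{q,d}$ composed with the projection onto the corresponding columns, and $D$ is the same on both manifolds. Apply the result on $V_{q,d}$, complete each $G_j$ to a $p$-frame, and set the remaining $\kappa_i$ to zero. The projection carries $\lambda$ to the invariant probability measure on $V_{q,d}$, so the mixture and the bounds are unchanged.
\end{proof}

\subsection{Bounds on the posterior}

Let $\Lambda_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$ and $I_n=\int\Lambda_n\,\dif\Pi$. In the stick-breaking representation of \citet{seth},
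\[
f=\sum_{j\ge1}W_j\,g(\cdot,G^{(j)},\kappa^{(j)}),\qquad W_j=U_j\prod_{i<j}(1-U_i).
\]
The $U_j$ are i.i.d.\ Beta$(1,\alpha)$, and the $G^{(j)}$ are i.i.d.\ from $P_0$. The $\kappa^{(j)}$ are i.i.d.\ from $\pi$ in model \eqref{eq:LS}, and all equal one draw from $\pi$ in model \eqref{eq:L}. We regard $\Pi$ and $\Pi_n$ as laws of these variables.

\begin{lemma}\label{lem:denom}
Under the assumptions of Theorem \ref{th:rate} there is a $C_1$ such that, for large $n$ and all $f_0\in\cH(\beta,B)$, the event $I_n<e^{-C_1n\eps_n^2}$ has probability at most $e^{-n\eps_n^2}$.
\end{lemma}

\begin{proof}
Take $f^*$ from Lemma \ref{lem:approx}, and put $u_j=w_j/\sum_{i\ge j}w_i$. Note that $|\kappa|_\infty^{(d-1)/2}\le N(\sqrt\kappa)\le C\eps_n^{-D}$, and in particular $|\kappa|_\infty\le Cn^2$. Let $\mathcal A$ be the event that
\begin{equation}\label{eq:event}
|U_j-u_j|\le\delta,\quad|G^{(j)}-G_j|\le\delta,\quad|\kappa^{(j)}-\kappa|_\infty\le\delta\qquad(j\le L),
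\end{equation}
with $\delta=n^{-4}$. Each condition on a $U_j$ or a $G^{(j)}$ has probability at least $n^{-C}$. By \eqref{eq:prior}, in either model,
\[
\Pi(\mathcal A)\ge\exp(-CL\log n-C\eps_n^{-D})\ge e^{-Cn\eps_n^2}.
\]

On $\mathcal A$ we have $\sum_{j\le L}|W_j-w_j|\le L^2\delta\le n^{-2}$. Lemma \ref{lem:kernel}(a) and (b) then give $f\ge f^*-C/n$ everywhere. Both functions are densities, so $\|f-f^*\|_1\le C/n$. Since $f_0\ge1/B$, it follows that $d_H(f,f_0)\le C\eps_n$ and $f\ge f_0/2$. Therefore
\[
\int\frac{f_0^2}f\dif\lambda=1+\int(\sqrt{f_0}-\sqrt f)^2\big(1+\sqrt{f_0/f}\big)^2\dif\lambda\le1+C\eps_n^2 .
\]
Jensen's inequality gives
\[
E_0I_n^{-1}\le\Pi(\mathcal A)^{-1}\int E_0\Lambda_n^{-1}\,\Pi(\dif f\mid\mathcal A)\le e^{Cn\eps_n^2},
\]
and Markov's inequality completes the proof.
\end{proof}

As in \citet{stg}, we truncate the stick-breaking series. Let $\Omega_L=\{\sum_{j>L}W_j\le n^{-2}\}$. The variable $-\log\sum_{j>L}W_j$ is Gamma with shape $L$ and rate $\alpha$, so
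\begin{equation}\label{eq:tail}
\Pi(\Omega_L^c)\le\frac{(2\alpha\log n)^L}{L!}\le\Big(\frac{2e\alpha\log n}L\Big)^L .
\end{equation}
The set $\Omega_L$ places no restriction on the concentration parameters, and the corresponding densities are not totally bounded. We cover them by convex sets instead of balls, and apply the square root argument of \citet{walker}.

\begin{lemma}\label{lem:numer}
Let $f_0$ be any density, and put $\omega_n=C/n+\sup\{F_0(\cS)^{1/2}:\lambda(\cS)\le Cn^{-2}\}$. For any $P_0$ and $\pi$, and all $n\ge2$, $1\le L\le n$ and $r,t>0$,
\[
E_0\big[\Pi_n(d_H(f,f_0)>r);\ I_n\ge e^{-t}\big]\le e^t\,\Pi(\Omega_L^c)+e^{t/2}n^{CL}e^{-n(r^2-\omega_n)} .
\]
\end{lemma}

\begin{proof}
Consider a mixture $f$ in $\Omega_L$. Call a component $j\le L$ sharp if $\kappa_i^{(j)}>n^8$ for some $i$. By Lemma \ref{lem:kernel}(a), such a component has mass at most $Ce^{-n^2/4}$ outside $\{|x_i-\gamma_i^{(j)}|\le n^{-3}\}$. This set lies in a cap $\{X:|x_i-s|\le2n^{-3}\}$, with $s$ in a fixed $n^{-3}$-net of $S^{d-1}$. Let $\cS$ be the union of these caps, one for each sharp component. Then $\lambda(\cS)\le Cn^{-2}$.

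For each remaining component $j\le L$, round its parameters to a fixed $n^{-10}$-net of $V\times[0,n^8]^p$, and round its weight down to a multiple of $n^{-3}$. Let $\bar f$ be the weighted sum of the rounded components. By Lemma \ref{lem:kernel}(b), $f$ belongs to the cell
\[
\cC(\bar f,\cS)=\Big\{\text{densities }f':\int_{\cS^c}|f'-\bar f|\,\dif\lambda\le Cn^{-2}\Big\}.
\]
There are at most $n^{CL}$ cells, and each is closed under taking mixtures. If $f$ and $f'$ lie in the same cell, the Cauchy--Schwarz inequality on $\cS$ and on $\cS^c$ gives
\[
\Big|\int\sqrt{f_0f}\,\dif\lambda-\int\sqrt{f_0f'}\,\dif\lambda\Big|\le F_0(\cS)^{1/2}+\Big(\int_{\cS^c}|f-f'|\,\dif\lambda\Big)^{1/2}\le\omega_n .
\]

Suppose that a cell $\cC$ of positive prior mass contains a density at distance greater than $r$ from $f_0$. Then all its members have affinity at most $1-r^2+\omega_n$ with $f_0$. Put $I_k(\cC)=\int_\cC\Lambda_k\dif\Pi$. We have $I_{k+1}(\cC)/I_k(\cC)=\hat f_k(X_{k+1})/f_0(X_{k+1})$, where $\hat f_k$ is a mixture of members of $\cC$ and depends only on $X_1,\dots,X_k$. Since $\hat f_k\in\cC$, successive conditioning gives
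\[
E_0I_n(\cC)^{1/2}\le(1-r^2+\omega_n)^n .
\]
On the event $I_n\ge e^{-t}$ we have $\Pi_n(\cC)\le\Pi_n(\cC)^{1/2}\le e^{t/2}I_n(\cC)^{1/2}$ and $\Pi_n(\Omega_L^c)\le e^t\int_{\Omega_L^c}\Lambda_n\dif\Pi$. Take expectations and sum over these cells.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th:cons}]
We first show that every Kullback--Leibler neighborhood of $f_0$ has positive prior mass. Clip $f_0$ to the interval $[1/M,M]$. Approximate the result almost everywhere by continuous functions with values in that interval, and normalize. Dominated convergence, applied at each of the two stages, yields continuous positive densities $f_1$ with $\int f_0\log(f_0/f_1)\dif\lambda$ arbitrarily small.

Fix such an $f_1$. By \eqref{eq:supp} and Lemma \ref{lem:kernel}(a), there are points $\kappa$ in the support of $\pi$ with $\|K_\kappa f_1-f_1\|$ arbitrarily small. Riemann sums approximate $K_\kappa f_1$ uniformly by finite mixtures $f^*$. For such an $f^*$, the event \eqref{eq:event} has positive prior probability for every $\delta>0$, and on it $f\ge f^*-o(1)$ uniformly as $\delta\to0$. Hence, for every $\delta'>0$, we have $f\ge(1-\delta')f_1$ with positive prior probability. This proves the claim.

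By the lemma of \citet{schwartz}, it follows that for every $\delta>0$, almost surely, $I_n\ge e^{-\delta n}$ for all large $n$. Apply Lemma \ref{lem:numer} with $t=\delta n$ and $L=\lceil3\delta n/\log n\rceil$. We have $\omega_n\to0$ because $F_0\ll\lambda$. By \eqref{eq:tail}, the bound is at most
\[
e^{-(2+o(1))\delta n}+e^{-n(r^2-C\delta-o(1))}.
\]
This is summable for small $\delta$, which gives almost sure consistency.

Now suppose \eqref{eq:supp} fails for some $t$. Almost surely, every component has some $\kappa_i\le t$, and reversing the sign of $x_i$ changes that component by a factor of at most $e^{2t}$. Let $\cS$ be a small ball in $V$, disjoint from its image under the sign change of any one column. Every component, and hence every mixture, gives $\cS$ mass at most $e^{2t}/(1+e^{2t})$. A continuous density supported in $\cS$ is therefore at a fixed positive Hellinger distance from all these mixtures.
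\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $L_n=\lceil C_2\eps_n^{-D}\rceil$. Since $D>0$, \eqref{eq:tail} gives $\Pi(\Omega_{L_n}^c)\le e^{-cC_2n\eps_n^2}$ for large $n$, with $c=D/(4+2D)$. Choose $C_2$ so that $cC_2\ge C_1+1$. Apply Lemma \ref{lem:numer} with $L=L_n$, $t=C_1n\eps_n^2$ and $r=M\eps_n$. Since $f_0\le B$, we have $\omega_n\le C/n$. Also $n^{CL_n}\le e^{Cn\eps_n^2}$. For large $M$, both terms of the bound are at most $e^{-n\eps_n^2}$. Adding the probability in Lemma \ref{lem:denom} proves the inequality, and its right side is summable in $n$.

The same choice of $C_2$ gives a bound that we use below:
\begin{equation}\label{eq:few}
E_0\,\Pi_n(\Omega_{L_n}^c)\le2e^{-n\eps_n^2}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Put $\delta=n^{-1/(2+D)}$. Let $t_i=\delta^{-1/\beta_i}$ if $\beta_i<\infty$, and $t_i=0$ otherwise. Then $N(t)\asymp\delta^{-D}$. By Lemma \ref{lem:geom}(a) and \eqref{eq:ball}, there are points $G_1,\dots,G_{2L}$ at mutual $\rho_t$-distance greater than $2$, with $L\asymp N(t)$.

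Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define $\phi_G(X)=\prod_i\chi(t_i|x_i-\gamma_i|)$. The $\phi_{G_j}$ have disjoint supports in $\R^{d\times p}$. They have equal integrals by invariance, and $\int\phi_{G_j}^2\dif\lambda\asymp1/N(t)$. For $s\in\{0,1\}^L$ put
\[
f_s=1+a\delta\sum_{j\le L}s_j(\phi_{G_{2j-1}}-\phi_{G_{2j}}).
\]
If $\beta_i<\infty$, the differences of order $r=\lfloor\beta_i\rfloor+1$ in an entry of $x_i$ are at most $Ca\delta\min(1,t_i|\tau|)^r\le Ca|\tau|^{\beta_i}$. So $f_s\in\cH(\beta,B)$ for a small constant $a>0$. Moreover,
\[
d_H^2(f_s,f_{s'})\asymp a^2\delta^2|s-s'|_1/N(t)\asymp a^2|s-s'|_1/n .
\]
For small $a$, the laws of the sample under neighboring $s$ and $s'$ are thus at total variation distance at most $1/2$. By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, every estimator of $s$ has maximal expected Hamming error at least $L/4$. Projecting $\hat f$ onto the nearest $f_s$ shows that its maximal risk is at least $ca^2L/n\asymp\delta^2$.
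\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Our strategy, like that of \citet{castillo}, is to show that densities close to $f_0$ have too little prior mass. We construct an $f_0$ that cannot be approximated well with few components, and then use \eqref{eq:few}.

\emph{Step 1: a density that is rough in every column.}
Let $\chi\ge0$ be smooth, even, not identically zero, and compactly supported in $(-1/2,1/2)$. Put
\[
v_i(x)=\chi(x)\sum_{s\ge1}3^{-s\beta_i}T_{3^s}(2x),\qquad f_0(X)=1+a\sum_{i\le p}v_i(e_1^Tx_i).
\]
Each $v_i$ is odd, so $f_0$ integrates to one. The function $\chi(x)T_k(2x)$ is bounded uniformly in $k$, and its $r$th derivative is $O(k^r)$. For $r>\beta_i$, the differences of $v_i$ of order $r$ are therefore at most
\[
C\sum_s3^{-s\beta_i}\min(1,3^s|\tau|)^r\le C|\tau|^{\beta_i}.
\]
We fix $a>0$ so small that $f_0\in\cH(\beta,B)$. We claim that
\begin{equation}\label{eq:rough}
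\|f_0-h\|_1\ge c(1+\ell_i)^{-\beta_i}\qquad\text{for all }\ell,\ h\in\cP_\ell\text{ and }i\le p .
\end{equation}

First let $q$ be a polynomial in one variable of degree at most $\ell_i$, and let $k=3^s>\ell_i+2$. Substitute $x=\frac12\cos\tau$. Since $q(\frac12\cos\tau)\sin^2\tau$ is orthogonal to $\cos k\tau$ on $[0,\pi]$,
\[
\int_{-1/2}^{1/2}|v_i-q|\,\dif x\ge\frac12\Big|\sum_{s'\ge1}3^{-s'\beta_i}\int_0^\pi w(\tau)\cos(3^{s'}\tau)\cos(k\tau)\,\dif\tau\Big|,
\]
where $w(\tau)=\chi(\frac12\cos\tau)\sin^2\tau$ is smooth, even and periodic. For $s'\ne s$ we have $|k\pm3^{s'}|\ge2k/3$. The rapid decay of the Fourier coefficients of $w$ shows that the sum equals $\frac12k^{-\beta_i}\int_0^\pi w+O(k^{-\beta_i-1})$. Taking the least admissible $k$ above a large constant gives
\begin{equation}\label{eq:oned}
\int_{-1/2}^{1/2}|v_i-q|\,\dif x\ge c(1+\ell_i)^{-\beta_i}.
\end{equation}

Next let $Q$ be Haar distributed on $O(d)$, and put $X(\tau)=Qe^{\tau E_{id}}I_*$. For each $\tau$, this has law $\lambda$. Because $p<d$, only column $i$ moves with $\tau$. After a shift of $\tau$, its first entry is $\varrho\cos\tau$, where $\varrho=(Q_{1i}^2+Q_{1d}^2)^{1/2}$ is at least $1/2$ with positive probability. Thus $(f_0-h)(X(\tau))$ is $av_i(\varrho\cos\tau)$ minus a trigonometric polynomial of degree at most $\ell_i$. Taking the even part in $\tau$ does not increase the $L^1$ norm, and it turns the trigonometric polynomial into a polynomial in $x=\varrho\cos\tau$. Since $|\dif x|\le\dif\tau$, the bound \eqref{eq:oned} applies whenever $\varrho\ge1/2$. Averaging over $Q$ proves \eqref{eq:rough}.

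\emph{Step 2: a good approximation needs large concentrations.}
Fix $c_*\in(0,1]$ and put $\delta=c_*\eps_n$. In Steps 2 and 3, the constants do not depend on $c_*$, although the meaning of ``large $n$'' does. Suppose that $f=\int g(\cdot,G,\kappa)P(\dif G)$ satisfies $\|f-f_0\|_1\le\delta$, and that $P$ gives mass at least $1-n^{-2}$ to points $G_1,\dots,G_L$, with $L\le n$.

By Lemma \ref{lem:kernel}(a), for a large constant $r$ the set $\bigcup_j\{\rho_{\sqrt\kappa}(\cdot,G_j)\le r\}$ has mass at least $3/4$ under $f$. It then has mass at least $1/2$ under $f_0$. Since $f_0\le B$, \eqref{eq:ball} gives $N(\sqrt\kappa)\le CL\le Cn$.

Lemma \ref{lem:kernel}(c) with $y=2\log n$ now places $f$ within $C/n$ of $\cP_{\ell'}$. By \eqref{eq:rough}, $c(1+\ell_i')^{-\beta_i}\le2\delta$. As $\delta^{-1/\beta_i}$ grows faster than $\log n$, we conclude that
\begin{equation}\label{eq:kappalarge}
\sqrt{\kappa_i\log n}\ge c\,\delta^{-1/\beta_i}\qquad(i\le p).
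\end{equation}
In particular $\min_i\kappa_i\ge n^\theta$ for large $n$.

\emph{Step 3: large concentrations need many components.}
Let $\ell_i=c_0\sqrt{\kappa_i\log n}$ and $t=c_1\ell$, where $c_1$ is a small constant. The function
\[
\psi(X)=\min\big(1,\min\nolimits_{j\le L}\rho_t(X,G_j)\big)
\]
is $t_i$-Lipschitz in each entry of $x_i$. By Lemma \ref{lem:geom}(c) with first differences, we can choose $c_1$ so that $\|h-\psi\|\le1/10$ for some $h\in\cP_\ell$. Lemma \ref{lem:inv} provides $u$ with $\|K_\kappa u-h\|=o(1)$ and $\|u\|\le Cn^\eta$.

By \eqref{eq:bias}, $\|f-K_\kappa f_0\|_1=o(n^{-\eta})$. The symmetry of the kernel gives
\[
\int h\,\dif P=\int uf\,\dif\lambda+o(1)=\int u\,K_\kappa f_0\,\dif\lambda+o(1)=\int hf_0\,\dif\lambda+o(1).
\]
The left side is at most $1/10+o(1)$, because $\psi$ vanishes at every $G_j$. On the other hand, $\psi=1$ outside $L$ balls of $\rho_t$-radius one, so Lemma \ref{lem:geom}(a) gives
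\[
\int hf_0\,\dif\lambda\ge\frac9{10}-\frac{CL}{N(t)} .
\]
Combining these bounds with \eqref{eq:kappalarge}, we obtain
\[
L\ge cN(t)\ge c\,\delta^{-D}=c\,c_*^{-D}\eps_n^{-D}.
\]
For small $c_*$, this rules out $L=L_n$. Since $\|f-f_0\|_1\le3d_H(f,f_0)$, the event $\{d_H(f,f_0)\le c_*\eps_n/3\}$ is contained in $\Omega_{L_n}^c$ for large $n$. The result follows from \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Let $\bar\beta=(\beta_{(1)},\dots,\beta_{(1)})$, for which $D=m/\beta_{(1)}$. For small $a$, the density $f_0$ of Step 1 lies in both $\cH(\beta,B)$ and $\cH(\bar\beta,B)$. For the exponents $\bar\beta$, the vector $\kappa$ of Lemma \ref{lem:approx} has equal entries. So the proof of Theorem \ref{th:rate}, including \eqref{eq:few}, applies with $\bar\beta$ in place of $\beta$.

In Step 2, use \eqref{eq:rough} only for a column with exponent $\beta_{(1)}$. Since the $\kappa_i$ are equal, this gives \eqref{eq:kappalarge} for every $i$, with $\bar\beta$ in place of $\beta$. Step 3 is unchanged and gives the matching lower bound.
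\end{proof}

\end{document}
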